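# A gap in the real CP rank of symmetric conditional probability tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in a Bayesian network can be accelerated by writing a conditional probability table (CPT) as a short sum of rank-one tensors, called a CP decomposition. In the real domain the functions "or", "and" and parity need at most two terms, whereas most threshold functions of $k$ binary parents need about $k$. We ask whether any symmetric Boolean function lies in between, and show that asymptotically none does. Sixteen functions have rank at most four. All others have real rank at least $k-O(\sqrt k\log k)$, while $k$ terms always suffice. The lower bound covers all exact real decompositions, symmetric or not, and it persists under invertible noise on the parents. A corresponding gap holds for symmetric tables specified to $o(k/\log k)$ decimal places. The error term cannot be made constant or polylogarithmic: for all large $k$ we construct a symmetric Boolean function outside the sixteen whose real rank is at most $k-\Omega(k^{1/3})$. In the complex domain there is no gap.

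**Keywords:** Bayesian networks, CP tensor decomposition, Real tensor rank, Symmetric Boolean functions, Real-rooted polynomials

## 1. Introduction

The CPT of a variable $Y$ with $k$ binary parents has $2^k$ entries for each state $y$. When $y$ is observed, an inference algorithm can avoid this table by using an auxiliary variable $B$ such that

$$P(y\mid X_1,\dots,X_k)=\sum_B\prod_{j=1}^k\psi_j(B,X_j). \tag{1}$$

Díez and Galán [1] gave such a factorization for the noisy-max. Savicky and Vomlel [2] observed that the least possible number of states of $B$ is the rank of the table, viewed as a tensor. Many canonical models apply independent noise to the parents and then combine them by a symmetric Boolean function [3]. It is therefore natural to ask which symmetric functions allow a small $B$.

Vomlel and Tichavský [4] studied two families. In the real domain they proved that the exactly $\ell$-out-of-$k$ function has symmetric rank $k$ for $2\le\ell\le k-2$. They also proved that the $(\ell,k)$-threshold function has symmetric rank at least $k-1$ for $3\le\ell\le k-2$. The first statement also appears in [5], in the language of monomials. On the other hand, "or", "and" and parity have rank at most two. All these examples lie at the ends of the possible range. **Is there a symmetric Boolean function of intermediate real rank, such as $\sqrt k$, $k/2$ or $0.99k$?**

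The theory of real binary forms does not settle this question. The real rank is at most $k$, and it is at least the number of real linear factors of the associated form unless that form is a power of a linear form [6]. The forms of rank exactly $k$ are characterized in [7, 8]. Blekherman [9] proved that every rank from $\lfloor k/2\rfloor+1$ to $k$ occurs on a nonempty open set of forms. One might thus expect all of these ranks to appear among the $2^{k+1}$ symmetric Boolean functions.

We show that they do not. Apart from sixteen functions of rank at most four, every symmetric Boolean function has real rank $k-O(\sqrt k\log k)$. To our knowledge, no bound of the form $k-o(k)$ was known for the whole class.

The closest analogue concerns polynomial degree. Von zur Gathen and Roche [10] proved that every nonconstant symmetric Boolean function has degree $k-O(k^{0.548})$, and conjectured $k-O(1)$. See [11] for recent progress. Degree corresponds to one specific linear recurrence, with characteristic polynomial $(z-1)^r$. Real rank allows arbitrary distinct real roots. We show that the analogue of the $k-O(1)$ conjecture is false for real rank.

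Section 2 introduces the tensors. Section 3 contains the main results, and Section 4 applies them to noisy and rounded CPTs. The longer proofs are in the appendices.

## 2. Tensors of symmetric functions

Throughout, $k\ge2$, logarithms are natural, and $p[j]$ is the coefficient of $z^j$ in $p(z)$. Unnumbered $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1.** For $f:\{0,\dots,k\}\to\mathbb R$, the symmetric tensor with *profile* $f$ is

$$\mathcal A(f)_{i_1,\dots,i_k}=f(i_1+\dots+i_k),\qquad (i_1,\dots,i_k)\in\{0,1\}^k.$$

The profile is *Boolean* if its values lie in $\{0,1\}$.

**Definition 2.** The real rank $\operatorname{rank}(\mathcal A)$ is the least $r$ for which

$$\mathcal A=\sum_{i=1}^r b_i\,\boldsymbol x_{i,1}\otimes\dots\otimes\boldsymbol x_{i,k}$$

with real numbers $b_i$ and real vectors $\boldsymbol x_{i,j}$. The complex rank is defined in the same way. The symmetric rank additionally requires $\boldsymbol x_{i,1}=\dots=\boldsymbol x_{i,k}$ for every $i$.

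**Definition 3.** A profile is *elementary* if $f(m)$ depends only on the parity of $m$ for $1\le m\le k-1$.

The tensor of an elementary profile is a linear combination of

$$(1,1)^{\otimes k},\qquad(1,-1)^{\otimes k},\qquad(1,0)^{\otimes k},\qquad(0,1)^{\otimes k},$$

so its rank is at most four.

**Example 1.** For $k\ge3$ there are sixteen elementary Boolean profiles. They include the constants, "or", "and", parity, and "all arguments are equal".

Formula (1) does not require a symmetric decomposition. The following fact, due to Zhang, Huang and Qi [12], shows that this freedom does not help. We include a proof that works in both domains.

**Lemma 1.** *If $\mathcal A(f)$ has rank $r\le k-1$, then its symmetric rank is also $r$.*

*Proof.* Assume $r\ge1$ and take a minimal decomposition. After the same change of basis in all coordinates, we may assume $\boldsymbol x_{i,j}=(1,a_{i,j})$ and $b_i\ne0$. Put $\boldsymbol a_j=(a_{i,j})_{i=1}^r$. For $J\subseteq[k]=\{1,\dots,k\}$, let $V_J$ be the span of the elementwise products $\prod_{j\in I}\boldsymbol a_j$, $I\subseteq J$. Call $J$ *full* if $\dim V_J=r$. We use three observations.

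1. Every set $[k]\setminus\{j\}$ is full. Otherwise the $r$ tensors $\bigotimes_{j'\ne j}\boldsymbol x_{i,j'}$ are linearly dependent, and one term can be absorbed into the others.
2. If $[k]\setminus\{j,j'\}$ is full, then $\boldsymbol a_j=\boldsymbol a_{j'}$. Indeed, symmetry makes the vector $(b_i(a_{i,j}-a_{i,j'}))_i$ annihilate $V_{[k]\setminus\{j,j'\}}$.
3. If multiplication by $\boldsymbol a_j$ preserves $V_J$, then it preserves $V_{J'}$ for every $J'\supseteq J$.

Let $J$ be a minimal full set. By observation 3, adding its elements in any order raises the dimension at every step. Hence $|J|\le r-1\le k-2$, and $\dim V_{J\setminus\{j\}}\ge|J|$ for $j\in J$. By observation 2, all $\boldsymbol a_{j'}$ with $j'\notin J$ equal one vector $\boldsymbol a$.

Fix $j\in J$, and add the indices outside $J$ to $J\setminus\{j\}$ one at a time. By observations 1 and 3, the dimension rises at each step until it reaches $r$. This takes at most $r-|J|<k-|J|$ steps, so some $j'\notin J$ is unused. Observation 2 gives $\boldsymbol a_j=\boldsymbol a$. □

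## 3. CP decompositions of tensors of symmetric functions

### 3.1. The real domain

**Proposition 1.** *There is an absolute constant $C$ with the following property. Let $H\ge1$, and let $f$ be an integer-valued profile with $|f(m)|\le H$ for all $m$. Then either*

*(A) $f$ is elementary and $\operatorname{rank}(\mathcal A(f))\le4$, or*

*(B) $\operatorname{rank}(\mathcal A(f))\ge k-C\sqrt{k\,\log k\,\log(kH)}$.*

*In particular, every non-elementary Boolean profile has real rank at least $k-C\sqrt k\log k$.*

The proof is in Appendix D.

The results of [4] might suggest that the rank is always within a constant of $k$ in case (B). The next proposition rules this out.

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$, some non-elementary Boolean profile $f$ satisfies*

$$\operatorname{rank}(\mathcal A(f))\le k-c\,k^{1/3}.$$

The profile is produced by an explicit recursion in Appendix E.

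Let $k-\Gamma(k)$ be the smallest real rank of a non-elementary Boolean profile. For large $k$ the two propositions give

$$c\,k^{1/3}\le\Gamma(k)\le C\sqrt k\log k. \tag{2}$$

We have not determined the exact order of $\Gamma(k)$.

**Conjecture 1.** $\Gamma(k)=k^{1/3+o(1)}$.

### 3.2. The complex domain

Known examples show that the gap is specific to the real domain.

**Example 2.** Let $1\le p\le k/2+1$, and let $f$ be the indicator of the multiples of $p$. Then

$$\mathcal A(f)=\frac1p\sum_{\zeta^p=1}(1,\zeta)^{\otimes k}.$$

A matrix unfolding of this tensor contains the permutation matrix $(f(i+j))_{0\le i,j<p}$, so the complex rank is $p$.

For $1\le\ell\le k-1$, the exactly $\ell$-out-of-$k$ function has complex rank $\max\{\ell+1,k-\ell+1\}$, by [4, Proposition 3] and Lemma 1. Thus every integer from $1$ to $k$ is the complex rank of a symmetric Boolean function.

### 3.3. Relationship to linear recurrences

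A decomposition $\mathcal A(f)=\sum_i b_i(1,a_i)^{\otimes k}$ says that $f(m)=\sum_i b_ia_i^m$. The profile then satisfies a linear recurrence whose characteristic polynomial has only real roots. When the number of terms is close to $k$, the recurrence applies at only a few positions, and its coefficients need not be rational. Our main tool says that these few equations already force a short run of zeros to spread.

For a polynomial $g$ with real nonzero roots, put

$$u(s)=\log\max_{|z|=e^s}|g(z)|,\qquad \mu(s)=u'(s).$$

The derivative exists by Lemma 2 below. We call $\mu(0)$ the *centre* of $g$.

**Proposition 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $K\ge k$, and let $D$ be a positive integer with $D^2\ge C_1k\log k\log K$. Let $g$ be a real polynomial of degree $N\le k$ that has only real nonzero roots and is divisible by $(z^2-1)^D$. Let $y:\mathbb Z\to\mathbb Z$ satisfy $\sum_m|y(m)|\le K$ and*

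$$\sum_j g[j]\,y(t+j)=0\qquad\text{for all integers }|t|\le D. \tag{3}$$

*If $y(m)=0$ whenever $|m-\mu(0)|<D/2$, then $y(m)=0$ for all $0\le m\le N$.*

The proof considers the nonzero entries of $y$ nearest to the centre, one on each side. Appendix C shows that neither can be close to the centre. It borrows from Szegő [13] the use of a monic polynomial that is small on an arc.

If both entries are far from the centre, one side dominates in (3), and Appendix B shows that its contribution cannot cancel internally. This rests on Lemma 3, a quantitative counterpart of the fact, used in [4, Lemma 5] and [5], that a polynomial with distinct real roots has no two consecutive zero coefficients.

## 4. Noisy and rounded probability tables

Suppose that each parent $X_j$ passes through independent noise $P(X_j'\mid X_j)$, and that $Y=f(X_1'+\dots+X_k')$. The noise may differ between parents, so the resulting CPT need not be symmetric.

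**Corollary 1.** *Let $f$ be a non-elementary Boolean profile, and assume $P(X_j'=1\mid X_j=0)\ne P(X_j'=1\mid X_j=1)$ for every $j$. In every exact representation (1) with real potentials, $B$ has at least $k-C\sqrt k\log k$ states.*

*Proof.* The table is obtained from $\mathcal A(f)$ or $\mathcal A(1-f)$ by applying an invertible $2\times2$ matrix in each coordinate. This preserves rank. □

Proposition 1 also applies to soft thresholds such as [4, Example 10], and to any other symmetric table whose probabilities have limited precision.

**Corollary 2.** *Let $f$ be a non-elementary profile whose values are multiples of $10^{-t}$ in $[0,1]$. If $t=o(k/\log k)$, then $\operatorname{rank}(\mathcal A(f))=(1-o(1))k$.*

*Proof.* Apply Proposition 1 to $10^tf$ with $H=10^t$, and use the general upper bound $k$. □

*Remark.* The condition on $t$ is optimal up to the logarithmic factor. The noisy-or profile $f(m)=1-2^{-m}$ has $k$ decimal places and rank two.

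## 5. Conclusions

The nearly maximal real rank found in [4] for threshold functions is shared by all non-elementary symmetric Boolean functions, and by their versions with invertible noise. For these tables, an exact representation (1) with substantially fewer than $k$ states requires complex potentials. Our bounds are asymptotic and the constants have not been optimized. The correct exponent in (2) remains open.

## Appendix A. Coefficients of real-rooted polynomials

In Appendices A–C, $g$ is a real polynomial of degree $N$, $1\le N\le k$, with real nonzero roots. Sums and products over $a$ run through the roots with multiplicity. The imaginary unit is $\mathrm i$.

**Lemma 2.** *The function $u$ is convex and continuously differentiable, and $\mu(s)$ tends to $0$ and $N$ as $s\to-\infty$ and $s\to+\infty$. If $z_0$ maximizes $|g|$ on $|z|=e^s$ and $q_a=z_0/(z_0-a)$, then*

$$\sum_a|q_a|^2\le\sum_aq_a=\mu(s)\le N. \tag{A.1}$$

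*For all real $t$,*

$$u(s+t)\le u(s)+\mu(s)t+Nt^2/4. \tag{A.2}$$

*Proof.* Put $\mu=\sum_aq_a$. The first-order condition for the maximum says that $\mu$ is real.

If $z_0$ is not real, summing the identities $\operatorname{Im}(z_0\bar q_a)=|q_a|^2\operatorname{Im}z_0$ gives $\sum_a|q_a|^2=\mu$. If $z_0$ is real, the second-order condition gives $\sum_aq_a(1-q_a)\ge0$. In both cases $\sum_a|q_a|^2\le\mu$, and Cauchy–Schwarz gives $\mu\le N$.

Let $p=\mu/N$. By the arithmetic–geometric mean inequality, for every complex $v$,

$$\left|\frac{g(z_0v)}{g(z_0)}\right|^2=\prod_a|1+q_a(v-1)|^2\le(1-p+p|v|^2)^N.$$

Hoeffding's inequality $\log(1-p+pe^x)\le px+x^2/8$ now gives (A.2) with $\mu$ in place of $\mu(s)$.

The function $u$ is convex by Hadamard's three-circles theorem. The upper bound just proved therefore forces $u'(s)=\mu$, and the derivative of a differentiable convex function is continuous. The limits follow from the formula for $q_a$. □

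**Lemma 3.** *Let $b$ be even, $2\le b\le k$, and let $B$ be a nonzero complex polynomial of degree less than $b$. For every real $s$ there is an integer $j$ with $|j-\mu(s)|\le\sqrt{k\log(2k)}+2b$ and*

$$|(gB)[j]|\,e^{js}\ge(2k)^{-8b}\,e^{u(s)}\max_{|z|=e^s}|B(z)|.$$

*Proof.* By rescaling, assume that $s=0$ and that both $|g|$ and $|B|$ have maximum $1$ on the unit circle. Put $\kappa=2k$.

*Minors as moments.* Write $g(z)=g(0)\prod_{i=1}^N(1+x_iz)$. Let $U$ be a Haar-distributed unitary matrix, and let $\Delta_m$ be the leading principal $m\times m$ minor of $U\operatorname{diag}(x)U^*$, with $\Delta_0=1$. These minors are real because the $x_i$ are real.

For the partition $\lambda$ with column lengths $m_1,\dots,m_b$, the Schur polynomial satisfies

$$s_\lambda(x)=s_\lambda(1,\dots,1)\;\mathbb E\prod_{i=1}^b\Delta_{m_i}. \tag{A.3}$$

This is the standard integral formula for spherical polynomials [14, Chapter XI]. It follows by averaging the highest-weight matrix coefficient of the representation with character $s_\lambda$.

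For integers $n_1<\dots<n_b$, put $m_i=n_i-i+1$ and

$$\operatorname{Det}(\boldsymbol n)=\det\big(g[n_i-l]\big)_{1\le i\le b,\ 0\le l<b}.$$

This vanishes unless $0\le m_1\le m_b\le N$. In that range, let $Z_m=g(0)\binom Nm\Delta_m$. The dual Jacobi–Trudi identity and (A.3) give

$$\operatorname{Det}(\boldsymbol n)=w(\boldsymbol n)\,\mathbb E\prod_iZ_{m_i},\qquad w(\boldsymbol n)=\frac{\det\binom N{n_i-l}}{\prod_i\binom N{m_i}}. \tag{A.4}$$

The same identity for one column gives $g[m]=\mathbb EZ_m$.

With $\phi(m)=m!\,(N-m)!$ and $\psi(n)=n!\,(N+b-1-n)!$, we have

$$w(\boldsymbol n)=\prod_{i<i'}(n_{i'}-n_i)\ \prod_{i=1}^b\frac{(N+i-1)!}{N!}\,\frac{\phi(m_i)}{\psi(n_i)}. \tag{A.5}$$

Indeed, $\psi(n)\binom N{n-l}$ is a polynomial in $n$ of degree $b-1$. This yields the Vandermonde factor, and the choice $n_i=i-1$ determines the constant. We will use the bounds

$$1\le\psi(n)/\phi(m)\le\kappa^{b-1}\qquad(0\le n-m<b). \tag{A.6}$$

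*Choice of a window.* Let $W_m=(m,\dots,m+b-1)$ and $\nu_m=(\mathbb E|Z_m|^b)^{1/b}$. Since $b$ is even and $Z_m$ is real,

$$\operatorname{Det}(W_m)=w(W_m)\,\nu_m^b.$$

The corresponding Toeplitz matrix has operator norm at most $1$, and $w(W_m)\ge\kappa^{-b^2}$ by (A.5) and (A.6). Therefore

$$|g[m]|\le\nu_m\le\kappa^b.$$

Some coefficient satisfies $|g[j_0]|\ge1/\kappa$. Cauchy's estimate and (A.2) give $|g[j]|\le\exp(-(j-\mu(0))^2/N)$, so $|j_0-\mu(0)|\le\sqrt{k\log\kappa}$.

Choose $m\in\{0,\dots,N\}$ to maximize $\nu_m\kappa^{-|m-j_0|}$. Then

$$\nu_m\ge1/\kappa,\qquad|m-j_0|\le b+1,\qquad\nu_{m\pm1}\le\kappa\nu_m,$$

where the last inequality applies to indices in $\{0,\dots,N\}$.

*The window controls all coefficients.* Form $W'$ by replacing one element $n_0$ of $W_m$ by some $n\notin W_m$ and sorting. Suppose $\operatorname{Det}(W')\ne0$. The $b-1$ retained elements have column lengths in $\{m-1,m,m+1\}$. Let $m'$ be the column length belonging to $n$.

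In the ratio $w(W')/w(W_m)$, the Vandermonde factors contribute at most $\kappa^{b-1}$. The factors $\phi$ of the retained elements also contribute at most $\kappa^{b-1}$. The remaining factor is $\frac{\phi(m')}{\psi(n)}\frac{\psi(n_0)}{\phi(m)}\le\kappa^{b-1}$. Hölder's inequality in (A.4) now gives

$$\frac{|\operatorname{Det}(W')|}{\operatorname{Det}(W_m)}\le\kappa^{3b}\,\frac{(\kappa\nu_m)^{b-1}\kappa^b}{\nu_m^b}\le\kappa^{5b}.$$

Since $(gB)[n]=\sum_{l<b}g[n-l]B[l]$, Cramer's rule implies

$$\max_n|(gB)[n]|\le b\,\kappa^{5b}\max_{j\in W_m}|(gB)[j]|. \tag{A.7}$$

By Bernstein's inequality, $|g|\ge1/2$ on an arc of the unit circle of length $1/k$. Choose $b$ points on that arc at mutual distances at least $2\kappa^{-2}$. Lagrange interpolation shows that $|B|\ge1/(b\kappa^{2b-2})$ at one of them. As $gB$ has at most $\kappa$ coefficients, the left side of (A.7) is at least $\kappa^{-2b}$. The lemma follows. □

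## Appendix B. Nonzero entries far from the centre

**Lemma 4.** *There is an absolute constant $C_2$ with the following property. Let $K\ge k$, $0<\gamma\le1$ and $\Lambda=\gamma^{-1}\log k\log K$. Suppose that*

$$C_2\big(\sqrt{k\log k}+\Lambda/\gamma\big)\le L\le k.$$

*Let $R$ be a polynomial with $|R(0)|\ge1$ and $\sum_l|R[l]|\le K$, and put $X(z)=g(z)R(1/z)$. For every $s\ge\gamma$ there is an integer $j$ with $|j-\mu(s)|\le L$ and*

$$|X[j]|\ge\exp\big(u(s)-js-C_2\Lambda\big).$$

*Proof.* Let $\zeta_1,\dots,\zeta_n$ be the zeros of $R$ in $|z|\le e^{-\gamma/4}$, with multiplicity. Write

$$R(z)=U(z)\prod_i\frac{z-\zeta_i}{1-\bar\zeta_iz}.$$

The maximum principle gives $|U|\le K$ on the unit disc. Evaluating at zero, we obtain

$$|U(0)|\ge1,\qquad\prod_i|\zeta_i|\ge1/K,\qquad n\le4\gamma^{-1}\log K.$$

The function $\log K-\log|U|$ is nonnegative and harmonic in $|z|<e^{-\gamma/4}$. By Harnack's inequality it is at most $C\gamma^{-1}\log K$ on $|z|\le e^{-\gamma/2}$. Hence the Taylor coefficients of $V(z)=\prod_i(1-\bar\zeta_iz)/U(z)$ satisfy

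$$|V[l]|\le e^{C\Lambda+\gamma l/2}.$$

On $|z|=e^s$ we have

$$Y(z):=X(z)V(1/z)=z^{-n}g(z)B(z),\qquad B(z)=\prod_i(1-\zeta_iz).$$

The leading coefficient of $B$ shows that $\max_{|z|=e^s}|B|\ge e^{ns}/K$. Let $b$ be the even number in $\{n+1,n+2\}$. If $C_2$ is large, then $b\le k$, and Lemma 3 gives an integer $j$ with

$$|j-\mu(s)|\le L/2,\qquad|Y[j]|e^{js}\ge e^{u(s)-C\Lambda}.$$

On the other hand, $Y[j]=\sum_{l\ge0}V[l]X[j+l]$, and $|X[j']|e^{j's}\le Ke^{u(s)}$ for all $j'$. Splitting the sum at $l=L/2$ and using $s\ge\gamma$ gives

$$|Y[j]|e^{js}\le e^{C\Lambda}\Big(\max_{|j'-\mu(s)|\le L}|X[j']|e^{j's}+Ke^{u(s)-\gamma L/4}\Big).$$

For large $C_2$, the last term accounts for less than half of the lower bound. This proves the lemma. □

## Appendix C. Nonzero entries near the centre

**Lemma 5.** *There are absolute constants $0<\varepsilon<1/10$ and $C_3$ with the following property. Let $K\ge k$ and $D^2\ge C_3k\log K$. Suppose that $(z^2-1)^D$ divides $g$, and that $y:\mathbb Z\to\mathbb Z$ satisfies (3) and $\sum_m|y(m)|\le K$. Put*

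$$\gamma=\varepsilon\sqrt{D/k},\qquad n=\lceil\varepsilon D\rceil.$$

*Let $m$ be an integer with $|m-\mu(s)|\le\varepsilon D$ for some $|s|\le\gamma$. If $y(m-1)=\dots=y(m-n)=0$, then $y(m)=0$.*

*Proof.* The constants $c,C,c_0,c_1,c_2$ below do not depend on $\varepsilon$. We choose $\varepsilon$ small in terms of them, and then $C_3$ large. Since $k\ge2D$, a large $C_3$ also makes $D$ large.

*Step 1: the shape of $g$ near its maximum.* Normalize $\max_{|z|=1}|g|=1$. The maximum is attained at some $z_0=e^{\mathrm i\theta_0}$ with $0<\theta_0<\pi$. Define

$$S=\sin\theta_0,\quad\alpha_a=\frac{2a}{|z_0-a|^2},\quad\sigma=S^2\sum_a\alpha_a^2,\quad\eta=\sqrt{D/\sigma},\quad T=D/\eta.$$

Since $|z_0-a|^2\ge2|a|(1-|\cos\theta_0|)$, we have $|\alpha_a|\le2/S^2$. At one of the roots $\pm1$ we have $|\alpha_a|\ge1/S^2$, so $\sigma\ge D/S^2$. Moreover $S\alpha_a=-2\operatorname{Im}q_a$, so (A.1) gives $\sigma\le4k$. Consequently

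$$\eta\le S,\qquad T=\sigma\eta\ge D,\qquad\gamma\le2\varepsilon\eta,\qquad\gamma\sqrt{k\sigma}=\varepsilon T. \tag{C.1}$$

With $\xi=\cos\theta_0-\cos\theta$, we have $|g(e^{\mathrm i\theta})|^2=\prod_a(1+\alpha_a\xi)$. Maximality gives $\sum_a\alpha_a=0$. The inequality $\log(1+t)\le t-t^2/(2+2|t|)$ therefore yields

$$|g(e^{\mathrm i\theta})|\le\exp\Big(-\frac{D\rho^2}{4+8\rho}\Big),\qquad\rho=\frac{|\xi|}{\eta S}. \tag{C.2}$$

For complex $|x|\le S/4$ we have $|z_0e^{\mathrm ix}-a|\ge|z_0-a|/2$. Thus $F(x)=\log g(z_0e^{\mathrm ix})$ is analytic in that disc. Differentiation, together with $\sum_a\alpha_a=0$, gives

$$F''(0)=-\mathrm iS\sum_a\alpha_aq_a,\qquad|F'''(x)|\le C\sum_a|\alpha_a|(1+|q_a|).$$

By Cauchy–Schwarz and (A.1),

$$|F''(x)|\le C\sqrt{k\sigma}\qquad(|x|\le S/4). \tag{C.3}$$

For real $x$ and $\theta=\theta_0+x$, we also have

$$2(\operatorname{Re}F)''(x)=-\sum_a\alpha_a^2\left(\frac{\xi\cos\theta}{1+\alpha_a\xi}+\frac{\sin^2\theta}{(1+\alpha_a\xi)^2}\right).$$

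If $|x|\le c_0S$, then $\xi=O(c_0S^2)$ and $\sin\theta=S(1+O(c_0))$. For a sufficiently small absolute $c_0\le1/4$, it follows that

$$(\operatorname{Re}F)''\le-\sigma/4\quad\text{on }I=[-c_0\eta,c_0\eta]. \tag{C.4}$$

*Step 2: extrapolating (3).* Put $\hat y(\theta)=\sum_ly(l)e^{-\mathrm il\theta}$, so that $|\hat y|\le K$. We claim that, for a small absolute $c_1$,

$$\left|\int_Ie^{F(x)+\mathrm i\tau x}\,\hat y(\theta_0+x)\,dx\right|\le CKe^{-cD}\qquad(\tau\in\mathbb C,\ |\tau|\le c_1T). \tag{C.5}$$

Let $J=\lfloor D/1152\rfloor$ and $\omega(z)=(z-z_0)^J(z-\bar z_0)^J$. On $|z-z_0|\le\eta/2$, the principal branch $\psi(z)=(z/z_0)^\tau$ is bounded by $e^{c_1D}$. Consider the Hermite interpolant

$$p(z)=\frac1{2\pi\mathrm i}\oint\psi(\zeta)\,\frac{\omega(\zeta)-\omega(z)}{\omega(\zeta)(\zeta-z)}\,d\zeta,$$

where the contour is any circle about $z_0$ of radius at most $\eta/2$. It is a polynomial of degree less than $2J\le D$. Hence (3) gives

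$$\int_{-\pi}^{\pi}g(e^{\mathrm i\theta})\,p(e^{\mathrm i\theta})\,\hat y(\theta)\,d\theta=0. \tag{C.6}$$

For $z=e^{\mathrm i\theta}$, use the radius $\eta/2$ if $|z-z_0|\le3\eta/8$, and $\eta/4$ otherwise. We have $|\omega(z)|=(2\rho\eta S)^J$ and $|\omega(\zeta)|\ge(\eta S/4)^J$. Cauchy's formula shows that $p(z)$ is within $4e^{c_1D}(8\rho)^J$ of $\psi(z)$ in the first case, and of zero in the second.

Next, $|g(z)|(8\rho)^J\le2^{-J}$. This is immediate for $\rho\le1/16$. For $\rho\ge1/16$ it follows from (C.2), because

$$J\log(16\rho)\le\frac{D\rho}{72}\le\frac{D\rho^2}{4+8\rho}.$$

Finally, if $|z-z_0|\le3\eta/8$ but $\theta-\theta_0\notin I$, then $\rho\ge c_0/2$, and so $|g\psi|\le e^{(c_1-c)D}$. For small $c_1$, the product $gp$ is therefore uniformly within $Ce^{-cD}$ of $g\psi$ on the arc $\theta_0+I$, and of zero elsewhere. Together with (C.6), this proves (C.5).

*Step 3: recentring at $m$.* By (C.1), (C.3) and (C.4), for real $|x|\le c_0\eta/2$,

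$$\operatorname{Re}\big(F(x-\mathrm is)-F(-\mathrm is)\big)\le-\sigma x^2/8+C\varepsilon\sigma\eta|x|.$$

The function $\log|g(e^{s+\mathrm i\theta})|$ is concave in $\cos\theta$. Its maximum is therefore attained at some $\theta_0+x_1$ with $|x_1|\le C\varepsilon\eta$. Lemma 2 gives $F'(x_1-\mathrm is)=\mathrm i\mu(s)$. By (C.1) and (C.3), the number $\tau_0=m+\mathrm iF'(x_1)$ satisfies $|\tau_0|\le C\varepsilon T$.

Define

$$E(x)=e^{F(x)-F(x_1)-F'(x_1)(x-x_1)},\qquad v(x)=e^{\mathrm imx}\hat y(\theta_0+x),$$

$$\varphi(t)=\int_IE(x)v(x)e^{\mathrm itx}\,dx.$$

Concavity of $\operatorname{Re}F$ gives $|E|\le1$ on $I$, and also $\operatorname{Re}(F(x_1)-x_1F'(x_1))\ge\operatorname{Re}F(0)=0$. Applying (C.5) with $\tau=\tau_0+t$, we obtain, for real $t$,

$$|\varphi(t)|\le CKe^{-cD}\quad\text{if }|t|\le c_1T/2,\qquad|\varphi(t)|\le K\quad\text{always}. \tag{C.7}$$

*Step 4: isolating $y(m)$.* Let $\mathrm{Ch}_n$ be the Chebyshev polynomial of the first kind of degree $n$, and put

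$$P(x)=2\cos^n(\gamma/2)\,e^{-\mathrm inx/2}\,\mathrm{Ch}_n\!\left(\frac{\cos(x/2)}{\cos(\gamma/2)}\right).$$

This is a polynomial of degree $n$ in $e^{-\mathrm ix}$ with constant term $1$. It satisfies $|P(x)|\le2e^{-n\gamma^2/8}$ for real $\gamma\le|x|\le\pi$, and $|P(x)|\le2e^{Cn\gamma}$ for complex $|x|\le3\gamma$. Since the $n$ entries preceding $y(m)$ vanish,

$$2\pi|y(m)|=\left|\int_{-\pi}^{\pi}P(x)\,v(x_1+x)\,dx\right|. \tag{C.8}$$

Put $A=\gamma T$, so that $\varepsilon^2D^2/k\le A\le2\varepsilon D$. Let $M=\lfloor c_2A\rfloor$, with $c_2$ chosen below. We have $M\ge2$ when $C_3$ is large.

Take a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[-\gamma,\gamma]$, is supported in $[-2\gamma,2\gamma]$, and satisfies $|\chi^{(j)}|\le(CM/\gamma)^j$ for $j\le M$. It is obtained by convolving an indicator with $M$ narrow bump functions [15, Section 1.4]. Let

$$\Psi(x)=\frac{\chi(x)P(x)}{E(x_1+x)}=\int_{\mathbb R}\hat\Psi(t)e^{\mathrm itx}\,dt.$$

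By (C.1) and (C.3), $|P(x)/E(x_1+x)|\le2e^{C\varepsilon A}$ for complex $|x|\le3\gamma$. Cauchy's estimates, Leibniz's rule and $M$ integrations by parts give

$$|\hat\Psi(t)|\le C\gamma\,e^{C\varepsilon A}\min\left\{1,\Big(\frac{CM}{\gamma|t|}\Big)^M\right\}.$$

Choose $c_2$ so that the fraction is at most $1/e$ when $|t|=c_1T/2$. For small $\varepsilon$ we have $x_1+[-2\gamma,2\gamma]\subset I$, and (C.7) yields

$$\begin{aligned}
\left|\int\chi(x)P(x)v(x_1+x)\,dx\right|&=\left|\int\hat\Psi(t)e^{-\mathrm itx_1}\varphi(t)\,dt\right|\\
&\le CKA\,e^{C\varepsilon A}\big(e^{-cD}+e^{-M}\big)\le CKe^{-cA}.
\end{aligned}$$

The part of (C.8) weighted by $1-\chi$ is at most $4\pi Ke^{-n\gamma^2/8}$. Altogether,

$$|y(m)|\le CK\exp(-c\varepsilon^3D^2/k)<1$$

when $C_3$ is large. Since $y(m)$ is an integer, it is zero. □

## Appendix D. Proofs of Propositions 3 and 1

*Proof of Proposition 3.* Take $\varepsilon$ and $\gamma$ from Lemma 5. The hypotheses are invariant under the reflection $g(z)\mapsto z^Ng(1/z)$, $y(m)\mapsto y(N-m)$, which replaces $\mu(s)$ by $N-\mu(-s)$.

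Let $m_1<\mu(0)<m_2$ be the nearest positions of nonzero entries of $y$, with value $-\infty$ or $+\infty$ if there is none on that side. Lemma 5 and its reflection give

$$m_1<\mu(-\gamma)-\varepsilon D,\qquad m_2>\mu(\gamma)+\varepsilon D. \tag{D.1}$$

Define $G(m)=\inf_se^{u(s)-ms}$ and $G(\pm\infty)=0$. This function has the following properties.

- It is positive exactly on $[0,N]$, and $|g[m]|\le G(m)$ for integer $m$.
- It is nonincreasing on $[\mu(0),\infty)$, since there the infimum can be restricted to $s\ge0$.
- If $m\le\mu(-\gamma)$ and $t\ge0$, then $G(m-t)\le e^{-\gamma t}G(m)$, since the infimum can be restricted to $s\le-\gamma$.

Suppose that $y$ does not vanish on $[0,N]$. After reflecting if necessary, we may assume $G(m_2)\ge G(m_1)$ and $G(m_2)>0$. In particular $m_2\le N$.

Put $L=\varepsilon D/3$. By (D.1) there is $s>\gamma$ with $\mu(s)=m_2-2L$. With $\Lambda$ as in Lemma 4,

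$$\frac{\gamma L}{\Lambda}=\frac{\varepsilon^3D^2}{3k\log k\log K}\ge\frac{\varepsilon^3C_1}{3}. \tag{D.2}$$

For large $C_1$, Lemma 4 therefore applies to $R(z)=\sum_{l\ge0}y(m_2+l)z^l$. It gives an index $j$ such that $t=m_2-j\in[L,3L]$ and

$$\Big|\sum_{m\ge m_2}y(m)g[m-t]\Big|=|X[j]|\ge e^{-C_2\Lambda}G(j)\ge e^{-C_2\Lambda}G(m_2).$$

The entries on the left contribute

$$\Big|\sum_{m\le m_1}y(m)g[m-t]\Big|\le Ke^{-\gamma L}G(m_1)\le Ke^{-\gamma L}G(m_2).$$

By (3) the two sums add up to zero. This contradicts (D.2) when $C_1$ is large. □

*Proof of Proposition 1.* We may take $H$ to be an integer. Put

$$K=(kH)^3,\qquad D=\Big\lceil\sqrt{C_1k\log k\log K}\,\Big\rceil.$$

If $D>k/100$, then (B) is trivial for a suitable $C$. Otherwise, it suffices to show that $\operatorname{rank}(\mathcal A(f))\le k-2-6D$ forces $f$ to be elementary.

By Lemma 1 there is a symmetric decomposition of that length. Multiples of $(1,0)^{\otimes k}$ and $(0,1)^{\otimes k}$ affect only $f(0)$ and $f(k)$. Hence

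$$f(m)=\sum_{i=1}^rb_ia_i^m\qquad(1\le m\le k-1),$$

where $r\le k-2-6D$, the $b_i$ are nonzero, and the $a_i$ are distinct, real and nonzero. We must show that every $a_i$ is $1$ or $-1$.

*Step 1: $r\le2D$.* Put $N=k-2-4D$ and

$$g(z)=(z^2-1)^D(z-1)^{N-2D-r}\prod_{i=1}^r(z-a_i).$$

For an integer polynomial $Q$ of degree at most $2D$, define

$$y(m)=\sum_{l=0}^{2D}Q[l]\,f(m+l+D+1)=\sum_ib_iQ(a_i)\,a_i^{m+D+1}$$

for $-D\le m\le N+D$, and $y(m)=0$ elsewhere. This sequence satisfies (3).

We choose $Q$ by the pigeonhole argument of Siegel's lemma. There are $(kH+1)^{2D+1}$ polynomials with coefficients in $\{0,\dots,kH\}$. On the at most $D$ positions with $|m-\mu(0)|<D/2$, they produce at most $(k^2H^2+1)^D$ different lists of values. Subtracting two polynomials with the same list gives $Q\ne0$ for which $y$ vanishes at these positions and $\sum_m|y(m)|\le K$.

By Proposition 3, $y$ vanishes on $\{0,\dots,N\}$. Since $N\ge r$, invertibility of the Vandermonde matrix gives $Q(a_i)=0$ for all $i$. Thus $r\le2D\le k/50$.

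*Step 2: the roots are $\pm1$.* Suppose that $r'\ge1$ of the roots differ from $\pm1$. Then $r'\ge r/3$.

Consider the $r$ linearly independent integer vectors $(f(t+j))_{0\le j<k-r}$, $t=1,\dots,r$. A coefficient vector is orthogonal to all of them exactly when its polynomial vanishes at every $a_i$. Therefore $\prod_i(z-a_i)$ is proportional to a primitive integer polynomial $P$. By Gauss's lemma, the lattice of orthogonal integer vectors has the basis $z^jP$, $0\le j<k-2r$.

A primitive sublattice of $\mathbb Z^{k-r}$ and its orthogonal lattice have equal determinants. By Hadamard's inequality, our lattice thus has determinant at most $(\sqrt k\,H)^r$.

Let $\mathcal M(P)=|P[r]|\prod_i\max(1,|a_i|)$ be the Mahler measure. The distance of each basis vector from the span of the preceding ones is the Euclidean coefficient norm of $P$ times a monic polynomial. By Landau's inequality this is at least $\mathcal M(P)$. Consequently

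$$\mathcal M(P)^{k-2r}\le(\sqrt k\,H)^r. \tag{D.3}$$

We now use a weak form of Schinzel's bound for totally real algebraic numbers, proved as in [16]. Remove the factors $z\pm1$ from $P$ to obtain an integer polynomial $P_1$ with the same Mahler measure. For real $x$ we have $|x(x^2-1)|\le\frac12\max(1,|x|)^4$. Therefore

$$1\le\big|P_1[r']\,P_1(0)\,P_1(1)\,P_1(-1)\big|\le2^{-r'}\mathcal M(P)^4,$$

and $\mathcal M(P)\ge2^{r/12}$. By (D.3), $\sqrt k\,H\ge2^{(k-2r)/12}$, so $\log(kH)\ge k/20$. This contradicts $D\le k/100$. □

## Appendix E. Proof of Proposition 2

*Proof.* Let $d=\lfloor c_3k^{1/3}\rfloor$, where $c_3$ is a small absolute constant fixed below, and let $k$ be large. Put

$$n=k-2d,\qquad\beta=\sqrt{d/n},\qquad g_j(z)=\Big(\frac{1+z}2\Big)^n\Big(\frac{z-1}\beta\Big)^j.$$

For a sequence $y$ and a polynomial $X$ of degree at most $k$, write $\langle y,X\rangle=\sum_{m=0}^ky(m)X[m]$. We first construct a Boolean profile $f$ such that

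$$\langle f,g_0p^2\rangle>0\quad\text{for every nonzero real polynomial }p\text{ of degree at most }d. \tag{E.1}$$

*Step 1: a bounded real sequence.* Let $z=e^{a+\mathrm i\theta}$ with $|a|\le4\beta$ and $|\theta|\le\pi$. Then

$$\frac{|1+z|^2}{4|z|}=\frac{\cosh a+\cos\theta}2\le e^{a^2/2-\theta^2/\pi^2},\qquad|z-1|\le8\beta+|\theta|.$$

For $0\le j\le3d$, it follows that

$$|z|^{-n/2}|g_j(z)|\le e^{4d-d\theta^2/(2\pi^2\beta^2)}\,(8+|\theta|/\beta)^{3d}\le C^d. \tag{E.2}$$

Cauchy's estimate gives $|g_j[m]|\le C^de^{-4\beta|m-n/2|}$.

For $\delta>0$, define

$$y^*(m)=\delta\int_{-1}^1\frac{(1+\beta x)^m}{(1+\beta x/2)^n}\,dx,\qquad y(m)=\min\{y^*(m),1/2\}.$$

Then $\langle y^*,g_j\rangle=\delta\int_{-1}^1x^j\,dx$ for $j\le2d$. Since $1+\beta x/2\ge\sqrt{1+\beta x}$, we have $0<y^*(m)\le2\delta e^{2\beta|m-n/2|}$. Also $0\le y^*-y\le(y^*)^2$. Hence

$$|\langle y^*-y,g_j\rangle|\le4(k+1)\,\delta^2C^d\qquad(j\le2d). \tag{E.3}$$

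*Step 2: rounding to signs.* We use Güntürk's sigma-delta scheme [17] and include the estimates we need. For $0\le l<d$, put

$$n_l=1+16l^2,\qquad\lambda_l=\prod_{l'\ne l}\frac{n_{l'}}{n_{l'}-n_l}.$$

The $\lambda_l$ are the Lagrange weights for extrapolation from the nodes $n_l$ to zero. We have $\lambda_0\le e^{\pi^2/96}$, and for $l\ge1$,

$$|\lambda_l|\le\frac{\lambda_0}{16l^2}\cdot\frac{2\,((d-1)!)^2}{(d-1-l)!\,(d-1+l)!}\le\frac{\lambda_0}{8l^2}.$$

Thus $\sum_l|\lambda_l|<3/2$. The interpolation remainder for $t\mapsto e^{-\mathrm it\theta}$ gives, at $z=e^{\mathrm i\theta}$,

$$\Big|1-\sum_l\lambda_lz^{-n_l}\Big|\le\frac{|\theta|^d}{d!}\prod_ln_l\le(27d\,|z-1|)^d. \tag{E.4}$$

Set $v(m)=0$ for $m<0$. For $m=0,\dots,k$, define recursively

$$x(m)=y(m)+\sum_l\lambda_lv(m-n_l),\qquad q(m)=\operatorname{sgn}x(m),\qquad v(m)=x(m)-q(m),$$

with $\operatorname{sgn}0=1$. By induction, $|x(m)|\le2$ and $|v(m)|\le1$.

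For $j\le2d$, the number $\langle y-q,g_j\rangle$ is the sum over $0\le m\le k$ of $v(m)$ times the coefficient of $z^m$ in $g_j(z)(1-\sum_l\lambda_lz^{-n_l})$. By (E.4), and (E.2) applied to $g_{j+d}$,

$$|\langle y-q,g_j\rangle|\le(k+1)(27d\beta)^dC^d. \tag{E.5}$$

*Step 3: positivity.* The matrix $\big(\int_{-1}^1x^{i+j}dx\big)_{0\le i,j\le d}$ has least eigenvalue at least $C^{-d}$, because the coefficients of the orthonormal Legendre polynomials of degree at most $d$ are bounded by $C^d$.

Take $\delta=\delta_0^d$ with a small absolute $\delta_0$. Since $d\beta\le\sqrt2\,c_3^{3/2}$, we can then choose $c_3$ so that $27d\beta\le\delta_0^2$. For large $k$ we also have $(k+1)(d+1)\le2^d$.

By (E.3) and (E.5), the matrix $(\langle q,g_{i+j}\rangle)_{0\le i,j\le d}$ differs from $\delta$ times the preceding matrix by at most $\delta^2C^d$ in operator norm. It is therefore positive definite when $\delta_0$ is small enough. For the Boolean profile $f=(1+q)/2$,

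$$2\langle f,g_0p^2\rangle=p(1)^2+\langle q,g_0p^2\rangle,$$

which proves (E.1).

This profile is not elementary. Indeed, take $p=z(z-1)$. The polynomial $g_0p^2$ has degree less than $k$ and vanishes at $0$, $1$ and $-1$. Its pairing with every elementary profile is therefore zero.

*Step 4: the decomposition.* Property (E.1) survives a small perturbation of $g_0$. Replace $g_0$ by a nearby polynomial $\tilde g$ of degree $n$ with distinct real roots, and put $\mathcal L(p)=\langle f,\tilde gp\rangle$. Let $p_0,\dots,p_d$ be the monic orthogonal polynomials of $\mathcal L$. For real $\tau$, set

$$p(z)=(z-\tau)p_d(z)-\frac{\mathcal L(p_d^2)}{\mathcal L(p_{d-1}^2)}\,p_{d-1}(z).$$

Orthogonality gives $\mathcal L(z^jp)=0$ for $0\le j<d$. The polynomial $p$ is the characteristic polynomial of a Jacobi matrix, so it has $d+1$ distinct real roots. Since $p_d$ and $p_{d-1}$ have no common root, we can choose $\tau$ so that $p$ and $\tilde g$ have no common root.

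The product $\tilde gp$ has $k-d+1$ distinct real roots $a_i$, and $\langle f,z^j\tilde gp\rangle=0$ for $0\le j<d$. Thus $f$ satisfies the corresponding recurrence on all of $\{0,\dots,k\}$. It follows that

$$\mathcal A(f)=\sum_{i=1}^{k-d+1}b_i\,(1,a_i)^{\otimes k}$$

for suitable real $b_i$, and so $\operatorname{rank}(\mathcal A(f))\le k-d+1$. □
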